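# Incentive Engineering for Concurrent Games: A-Nash Implementation Is 2ExpTime-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic concurrent games in which each agent first wants to satisfy a Linear Temporal Logic (LTL) goal, and then to minimise a limit-average cost. A principal may add taxes computed by a finite-state machine, with no bound on their size. The A-Nash Implementation problem asks whether she can do so in such a way that pure Nash equilibria exist and all of them satisfy her own LTL objective. Hyland, Gutierrez and Wooldridge showed that this problem is 2ExpTime-hard and conjectured that there is no matching upper bound. We refute the conjecture. The problem is 2ExpTime-complete, both for the finite-state agents of their model and for agents with unrestricted memory. The proof rests on an effective characterisation of the implementable objectives. It also shows that two levels of total cost per agent always suffice, and that taxation machines of doubly exponential size are sufficient and sometimes necessary.

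## 1 Introduction

*Incentive engineering* asks how a principal can alter the costs in a multi-agent system so that self-interested behaviour meets a specification. A principal can rarely choose which equilibrium is played, so she would like every equilibrium to be acceptable. Her power is limited when agents have logical goals that take priority over any tax.

This question was posed for one-shot Boolean games by Wooldridge et al. [2]. Hyland, Gutierrez and Wooldridge [1] extended it to concurrent games with LTL goals and dynamic taxation schemes. Their main characterisation [1, Theorem 3] says that an objective is A-Nash implementable exactly when it is implementable in some equilibrium and the bad equilibria of the cost-free game can be eliminated. Their criterion for eliminability covers finite sets of strategy profiles, whereas there are usually infinitely many bad equilibria. It therefore gives no decision procedure. They observed that the problem is 2ExpTime-hard and conjectured that this bound cannot be matched.

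We give an effective characterisation that needs no bound on the size of the agents' strategies. The idea is to replace taxes by *markings*, which say only whether an agent pays one extra unit in a given round. For markings that satisfy a condition we call admissibility, the equilibrium outcomes have a simple description. We prove that the outcomes described by a suitable admissible marking are all equilibrium outcomes of any given finite-state scheme, so nothing is lost by considering markings alone. A tree automaton can then search through them. This shows that A-Nash Implementation is 2ExpTime-complete. The same holds when agents have unrestricted memory, although strictly fewer instances are then implementable.

## 2 Preliminaries

**Games and Runs:** We use the model of [1]. A *concurrent game* $\mathcal G$ has:

- a finite set $S$ of states, each labelled by a set of propositions, and an initial state;
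- agents $1,\dots,n$ with finite non-empty action sets $Ac_i$, giving the set $D=Ac_1\times\dots\times Ac_n$ of action profiles;
- a transition function $S\times D\to S$ and a cost function $\mathcal C:S\times D\to\mathbb R_+^n$;
- an LTL goal $\gamma_i$ for each agent $i$.

We write $c_i^*$ for the largest value of $\mathcal C_i$. As an input, a game is given by explicit tables with rational costs.

A run is determined by its action profiles. We therefore identify runs with words in $D^\omega$, and an LTL formula with the set of runs satisfying it. A *lasso* is an ultimately periodic run.

**Strategies:** A strategy for $i$ is a function $D^*\to Ac_i$. In the *finite-state setting*, which is that of [1], all strategies, including deviations, are computed by finite machines of any size. All outcomes are then lassos. In the *unrestricted setting*, every strategy is allowed.

**Automata and Zero-Sum Games:** Priorities are non-negative integers. A parity condition holds if the largest priority seen infinitely often is even. We use the following standard facts.

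- **(F1)** An LTL formula $\varphi$ has a nondeterministic Büchi automaton with $2^{O(|\varphi|)}$ states. It also has a deterministic parity automaton with $2^{2^{O(|\varphi|)}}$ states and $2^{O(|\varphi|)}$ priorities [5, 6]. Every non-empty $\omega$-regular set contains a lasso.
- **(F2)** In a turn-based game on a finite graph with an $\omega$-regular objective, one of the two players has a finite-state winning strategy. Parity games of size $k$ with $d$ priorities are positionally determined and solvable in time $k^{O(d)}$ [7].
- **(F3)** In a turn-based game on a finite graph with real weights, there are positional strategies $g$ for the minimiser and $p$ for the maximiser, and values $v(y)$, with the following property. For every vertex $y$, all cycles reachable from $y$ under $g$ have mean weight at most $v(y)$, and all cycles reachable from $y$ under $p$ have mean weight at least $v(y)$ [8, 9].
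- **(F4)** An alternating parity tree automaton with $N$ states has an equivalent nondeterministic one with $2^{\mathrm{poly}(N)}$ states and $\mathrm{poly}(N)$ priorities [10]. For branching degree $b$, the construction takes time $2^{\mathrm{poly}(N,b)}$ per alphabet letter. Non-emptiness of a nondeterministic automaton is a parity game. A positional winning strategy yields an accepted tree, generated by a machine with no more states than the automaton [7].
- **(F5)** Deciding the winner of a turn-based game on an explicit graph with an LTL objective is 2ExpTime-complete [11].

**Secure Points:** Fix an agent $i$. The *$i$-game* is played between Eve, who represents $i$, and Adam, who represents all other agents. In each round Adam announces their actions $\beta$, and Eve then chooses the action of $i$.

A *point* is a pair $(h,\beta)$ with $h\in D^*$. A run passes through one point in each round. Outcomes of a strategy from a point are complete runs, including $h$.

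A point is *secure* if Eve can force $\gamma_i$ from it. Let $\mathit{Sec}_i$ be the set of runs that pass through a secure point. The first secure point on a run is an *entry point*, and its round is the *entry round*. Rounds before it are *early*, and all others are *late*. Outside $\mathit{Sec}_i$, all rounds are early.

By (F1) and (F2), a finite automaton recognises the secure points. From a secure point, Eve can force $\gamma_i$ with a finite-state strategy. From any other point, Adam can force $\neg\gamma_i$ with a finite-state strategy.

## 3 Taxation Schemes

A *dynamic taxation scheme* $T$, or *scheme* for short, is a finite-state machine that reads action profiles. Each of its states specifies a function $S\times D\to\mathbb R_+^n$, which is added to $\mathcal C$ in the current round. The cost $\mathcal C_i^T(\rho)$ of a run is the limit inferior of the averages of these total costs.

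As in [1], preferences remain lexicographic whatever the taxes. Agent $i$ prefers every run in $\gamma_i$ to every run outside it, and otherwise prefers lower cost. An *equilibrium under $T$* is a strategy profile from which no agent can deviate alone to obtain a strictly preferred run.

**Stability:** In the finite-state setting, a lasso $\rho$ is *$i$-stable* under $T$ if, from every point on $\rho$, Adam has a finite-state strategy none of whose lasso outcomes is strictly preferred by $i$ to $\rho$. In the unrestricted setting we use the same definition with arbitrary runs and strategies. The next lemma is the usual punishment argument (cf. [4, 12]).

**Lemma 1.** *In either setting, a run is an equilibrium outcome under $T$ if and only if it is $i$-stable for every $i$. Every $i$-stable run in $\mathit{Sec}_i$ satisfies $\gamma_i$.*

*Proof.* If $\rho$ is the outcome of an equilibrium, the strategies of the agents other than $i$ witness $i$-stability at every point. Indeed, $i$ can produce any run consistent with them, and can do so with a finite-state strategy if the run is a lasso.

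Conversely, let the agents follow $\rho$. If agent $i$ alone is the first to depart from it, at a point $x$, the others switch to Adam's strategy from $x$. They can do so because all actions are observed. No deviation is then beneficial.

In the finite-state setting, we must also check that finitely many punishing machines suffice. The requirement at a point of $\rho$ depends only on the remaining suffix of $\rho$ and on the states of the game, of $T$, and of a deterministic automaton for $\gamma_i$. These take finitely many values along a lasso.

For the last claim, Eve's finite-state strategy from a secure point achieves $\gamma_i$ against any strategy of Adam. ∎

A principal can remove an equilibrium by ensuring that some agent has no best response. Any normal form for schemes must preserve this ability.

**Example 1.** In round $t$, agent 1 chooses a bit $x_t$ and agent 2 chooses a bit $y_t$. States record the last action profile, and all costs are zero. Both goals require $x_0=y_0$. In addition, $\gamma_1$ requires $x_t=1$ infinitely often, and $\gamma_2$ requires $y_t=1$ for all $t\ge1$. The principal wants the opening $(1,1)$.

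Suppose that, after the opening $(0,0)$, she charges agent 1 one unit whenever it plays 1. Every lasso with this opening violates $\gamma_1$ or has positive cost. Agent 1 improves on it by playing 1 once every $k$ rounds, for large $k$. If $x_0\ne y_0$, agent 1 can deviate and achieve its goal. Finally, playing $(1,1)$ forever is an equilibrium. Thus finite-state equilibria exist, and all of them have the desired opening.

**Markings:** A *marking* $\mu$ consists of functions $\mu_i:D^+\to\{0,1\}$, one for each agent. Round $t$ of a run $\alpha_0\alpha_1\cdots$ is *$i$-marked* if $\mu_i(\alpha_0\cdots\alpha_t)=1$. Let $\mathit{Fin}_i$ be the set of runs with finitely many $i$-marked rounds.

A marking is *regular* if $\mu(h\alpha)$ is determined by $\alpha$ and by the state that some finite machine reaches on $h$. It is *persistent* if, for every $i$, the round following an $i$-marked round is either $i$-marked or the entry round for $i$.

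A regular marking defines a scheme $T_\mu$. When $\alpha$ is played in state $s$ after history $h$, it charges agent $i$ the tax
$$c_i^*-\mathcal C_i(s,\alpha)+\mu_i(h\alpha).$$
The first two terms level the original costs, as in [1]. The total cost of a round is therefore $c_i^*$ or $c_i^*+1$.

The *tick game* extends the $i$-game by letting Adam announce a *tick* after any round. Ticks are seen by Eve and do not affect the run. If there are infinitely many ticks, Eve wins when the run satisfies $\gamma_i$. If there are finitely many, she wins when the run is in $\mathit{Fin}_i$. This device resembles the alternating-colour technique of [13]. In Example 1, with the taxed rounds marked, agent 1 wins by playing 1 once after each tick.

A marking is *admissible* if, for every $i$:

- **(A1)** from the empty history, Eve can force the run into $\mathit{Sec}_i\cup\mathit{Fin}_i$;
- **(A2)** from every entry point, Eve wins the tick game.

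Finally, define
$$K_i(\mu)=(\gamma_i\cap\mathit{Fin}_i)\ \cup\ \big((\gamma_i\cup\mathit{Fin}_i)\setminus\mathit{Sec}_i\big),\qquad K(\mu)=\bigcap_i K_i(\mu).$$
If $\mu$ is regular, then $K(\mu)$ is $\omega$-regular.

**Proposition 1.** *Let $\mu$ be regular and admissible. In the finite-state setting, the equilibrium outcomes under $T_\mu$ are exactly the lassos in $K(\mu)$. If $\mu$ is also persistent, then in the unrestricted setting they are exactly the runs in $K(\mu)$.*

*Proof.* Let $\rho$ be a lasso in the first case and any run in the second. In both cases its sequence of $i$-marks is ultimately periodic. Its cost is thus $c_i^*+\lambda$, where the frequency $\lambda$ of marks is zero exactly when $\rho\in\mathit{Fin}_i$. By Lemma 1, it suffices to show that $\rho$ is $i$-stable if and only if $\rho\in K_i(\mu)$.

Suppose that $\rho\in K_i(\mu)$. If $\rho\in\gamma_i\cap\mathit{Fin}_i$, no run is better for $i$. Otherwise $\rho\notin\mathit{Sec}_i$, so Adam can force $\neg\gamma_i$ from every point of $\rho$. Since $\rho\in\gamma_i\cup\mathit{Fin}_i$, no run violating $\gamma_i$ is better than $\rho$. Hence $\rho$ is $i$-stable.

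Suppose now that $\rho\notin K_i(\mu)$. There are three cases.

*Case 1: $\rho\in\mathit{Sec}_i\setminus\gamma_i$.* Then $\rho$ is not $i$-stable, by Lemma 1.

*Case 2: $\rho\in(\mathit{Sec}_i\cap\gamma_i)\setminus\mathit{Fin}_i$.* By (A2) and (F2), Eve has a finite-state strategy that wins the tick game from the entry point of $\rho$. Let $B$ be the number of vertices in the product of this strategy with the finite game graph.

A tick-free stretch of a consistent play has at most $B$ marked rounds. Otherwise two marked rounds would start at the same vertex, and Adam could win by repeating the segment between them forever.

Let Eve use this strategy in the $i$-game, simulating a tick after every $k$ rounds. This is a finite-state strategy. It forces $\gamma_i$ at cost at most $c_i^*+(B+1)/k$, which is below $c_i^*+\lambda$ for large $k$. So $\rho$ is not $i$-stable.

*Case 3: $\rho\notin\mathit{Sec}_i\cup\gamma_i\cup\mathit{Fin}_i$.* From the first point of $\rho$, Eve follows a finite-state strategy witnessing (A1). If she reaches a secure point, she switches to forcing $\gamma_i$. Every outcome lies in $\gamma_i\cup\mathit{Fin}_i$ and is therefore better than $\rho$. ∎

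The converse is our main technical step.

**Proposition 2.** *Let $T$ be any scheme.*

1. *There is a regular admissible marking $\mu$ such that every lasso in $K(\mu)$ is an equilibrium outcome under $T$ in the finite-state setting.*
2. *There is a persistent admissible marking $\mu$ such that every run in $K(\mu)$ is an equilibrium outcome under $T$ in the unrestricted setting.*

*Proof sketch.* In early rounds, agent $i$ is marked once it departs from a strategy that is optimal against opponents who must keep $\gamma_i$ false. For late rounds, we take an optimal strategy in a version of the tick game that uses the costs of $T$. We choose the marks so that a run with finitely many of them follows this strategy for some sequence of ticks of density zero. Such a run is at least as good for $i$ as the punishment available at any of its points. The full proof is in Section 6. ∎

## 4 Nash Implementation

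A scheme $T$ *A-Nash implements* an LTL objective $\Upsilon$ if there is an equilibrium under $T$ and all equilibrium outcomes satisfy $\Upsilon$. The decision problem of [1] is the following.

> **A-Nash Implementation**
> *Given:* a game $\mathcal G$ and an LTL objective $\Upsilon$.
> *Question:* does some dynamic taxation scheme A-Nash implement $\Upsilon$ in $\mathcal G$?

Call a marking $\mu$ a *certificate* for $\Upsilon$ if it is admissible and $\emptyset\ne K(\mu)\subseteq\Upsilon$. Write $\ell=|\Upsilon|+\sum_i|\gamma_i|$. The next result is proved in Section 6 using tree automata.

**Proposition 3.** *The existence of a certificate is decidable in time*
$$|S|^{2^{O(\ell)}}\cdot 2^{\mathrm{poly}(2^\ell,\,|D|)}.$$
*If a certificate exists, a regular one with $|S|\cdot2^{2^{O(\ell)}}$ states can be computed in this time. The same statements hold for persistent certificates.*

We can now state the characterisation.

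**Theorem 1.** *Let $\mathcal G$ be a game and $\Upsilon$ an LTL objective.*

1. *In the finite-state setting, $\Upsilon$ is A-Nash implementable if and only if it has a certificate.*
2. *In the unrestricted setting, $\Upsilon$ is A-Nash implementable if and only if it has a persistent certificate.*

*In both cases, an implementing scheme can be chosen so that every round costs agent $i$ either $c_i^*$ or $c_i^*+1$ in total.*

*Proof.* Suppose that a certificate of the required kind exists. By Proposition 3, there is a regular one, $\mu$. The set $K(\mu)$ is then $\omega$-regular and non-empty, so it contains a lasso. By Proposition 1, $T_\mu$ A-Nash implements $\Upsilon$.

Conversely, let $T$ A-Nash implement $\Upsilon$, and take $\mu$ from the corresponding part of Proposition 2. In the unrestricted setting, $K(\mu)\subseteq\Upsilon$ is immediate. In the finite-state setting, $K(\mu)\setminus\Upsilon$ is $\omega$-regular and contains no lasso, so it is empty.

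It remains to make $K(\mu)$ non-empty. Let $\rho^*\in\Upsilon$ be an equilibrium outcome under $T$. Obtain $\mu'$ by erasing all marks on prefixes of $\rho^*$. Any other run shares only finitely many prefixes with $\rho^*$, so each set $\mathit{Fin}_i$ becomes $\mathit{Fin}_i\cup\{\rho^*\}$.

Enlarging $\mathit{Fin}_i$ preserves admissibility. Persistence is also preserved, since a history that has left $\rho^*$ never returns to it. By Lemma 1, for each $i$ the run $\rho^*$ satisfies $\gamma_i$ or lies outside $\mathit{Sec}_i$. Hence $K(\mu')=K(\mu)\cup\{\rho^*\}$, and $\mu'$ is a certificate. ∎

This settles the complexity question.

**Theorem 2.** *In both settings, A-Nash Implementation is 2ExpTime-complete. Hardness holds for cost-free games with two agents whose goals are both $\mathbf G\neg c$. Every positive instance has an implementing scheme with $|S|\cdot2^{2^{O(\ell)}}$ states, computable in doubly exponential time. There are positive instances of size polynomial in $k$ for which every implementing scheme has at least $2^{2^k}$ states.*

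*Proof.* The upper bounds follow from Propositions 1 and 3 and Theorem 1.

For hardness we reduce from (F5). Take a turn-based game with vertex set $V$ in which player 1 has objective $\varphi$. Add an absorbing state labelled by a fresh proposition $c$. Each agent has one action per vertex, and agent 1 has a further action, *crash*, which leads to the new state. If agent 1 does not crash, the action of the current vertex's owner selects the successor. An action that names a non-successor selects a fixed default successor. Set all costs to zero, and put
$$\gamma_1=\gamma_2=\mathbf G\neg c,\qquad\Upsilon=\varphi\wedge\mathbf G\neg c.$$

Suppose that player 1 wins. Then agent 1 has a finite-state strategy $r$ that forces $\Upsilon$. Charge agent 1 one unit in every round from its first departure from $r$ onwards, and charge agent 2 nothing. Any profile in which agent 1 uses $r$ is an equilibrium, since both agents achieve their goals at no cost. In every equilibrium agent 1 must do as well as it would with $r$. The outcome therefore follows $r$ and satisfies $\Upsilon$.

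Conversely, suppose that a scheme $T$ with $m$ states A-Nash implements $\Upsilon$, in either setting. Apply (F3) to the 1-game on the product of $V$ with $T$. Use the taxes of agent 1 as weights, and forbid crashing. Let $g$ and $p$ be the resulting strategies of Eve and Adam, and let $\rho$ be a lasso consistent with $g$. It satisfies both goals.

From any point on $\rho$, the strategy $p$ ensures that agent 1 crashes or pays at least $\mathcal C_1^T(\rho)$. So $\rho$ is 1-stable. It is also 2-stable, since agent 1 can punish agent 2 by crashing in the next round. Both statements hold in both settings, so $\rho\in\Upsilon$ by Lemma 1.

The runs consistent with $g$ form an $\omega$-regular set, so all of them satisfy $\Upsilon$. Fixing the action of agent 2 at the vertices of player 1 turns $g$ into a winning strategy for player 1 with $m$ memory states. This proves hardness.

For the last claim we use a standard family of formulae (cf. [14]). Player 2 writes a list of $k$-bit words, each preceded by a vertex labelled *item*. She may then move to a unique vertex labelled *ask* and write one further word. Player 1 then answers *yes* or *no*, and the play enters a sink. With a proposition $b$ for the bits, his objective is
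$$\mathbf F\,\mathit{ask}\to\Big(\mathbf F\,\mathit{yes}\leftrightarrow\mathbf F\Big(\mathit{item}\wedge\bigwedge_{j=1}^k\big(\mathbf X^jb\leftrightarrow\mathbf F(\mathit{ask}\wedge\mathbf X^jb)\big)\Big)\Big).$$
He wins by reporting whether the last word was in the list. Lists with different sets of words must lead to different memory states at *ask*. Hence $m\ge2^{2^k}$. ∎

For fixed formulae and action sets, the algorithm is polynomial in the number of states. Since certificates do not mention $\mathcal C$, the answer is also independent of the original costs.

The two settings have the same complexity, but their answers can differ.

**Proposition 4.** *Every objective that is A-Nash implementable in the unrestricted setting is A-Nash implementable in the finite-state setting. The converse fails.*

*Proof.* The first claim follows from Theorem 1. For the second, consider Example 1, and let $\mu$ be persistent and admissible. For either agent, the first point of every run is secure.

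In the tick game, let Adam tick after each round until a mark appears, and never afterwards. By persistence, Eve can win only by achieving her goal with no marks.

Apply this to agent 1, with Adam playing $y=01^\omega$. We obtain a run $\rho\in K_1(\mu)$ with opening $(0,0)$. Now apply it to agent 2, with Adam playing the $x$-sequence of $\rho$. The goal $\gamma_2$ forces Eve to play $y=01^\omega$, so the resulting run is again $\rho$, and $\rho\in K_2(\mu)$. Thus $K(\mu)$ contains a run with the wrong opening, and there is no persistent certificate. ∎

## 5 Related Work and Conclusions

The closest work is [1], from which we take the model and the problem. The 2ExpTime lower bound for general games is also from there. Its deviation graphs build on the analysis of Boolean games in [2, 3]. We add an effective characterisation, the matching upper bound, bounds on the size of schemes, and the treatment of unrestricted strategies.

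Other work on incentives uses different preferences or instruments. Gutierrez et al. [15] consider static rewards under a budget in mean-payoff games. Najib and Perelli [16] consider budgeted reward machines for a designer with a mean-payoff objective. Hyland et al. [17] study static and dynamic incentives for utilities given in the quantitative logic LTL[$\mathcal F$]. For lexicographic LTL and mean-payoff preferences, Gutierrez et al. [4] decide the existence of finite-state strict $\epsilon$-equilibria in a fixed game. Our results concern exact equilibria. We do not need to compute them for an arbitrary cost function, because the principal may choose one for which they are easy to describe.

The zero-sum tools in Section 6 are adaptations of known ones. Lemma 2 restates facts about mean-payoff parity games [18, 19] in the form we need. Its proof uses the classical weights of [20], and its auxiliary game is closely related to priority mean-payoff games [21]. Lemma 3 uses the edge-splitting argument for positional strategies, as in [9] and in energy parity games [22]. The late marks come from the breakpoint construction of [23].

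Our results concern finite-state schemes, as the problem in [1] does. That paper also suggests that infinite memory may help the principal, and it can. In Example 1, weaken "infinitely often" in $\gamma_1$ to "at least once". Under any finite-state scheme, agent 1 has a best response to $y=01^\omega$: it moves to a cheapest cycle among those reachable after achieving its goal. Agent 2 cannot change the resulting run without losing its own goal, so a bad equilibrium remains. An infinite-state scheme removes all such equilibria by charging agent 1, after the opening $(0,0)$, the amount $1/t$ forever once it first plays 1 in round $t$. We leave the decision problem for infinite-state schemes open, along with that for static schemes.

## 6 Supplementary Material

We first prove two lemmas about zero-sum games. Let $P$ be a finite game graph in which a round is a move of Adam followed by a move of Eve. Each edge of Eve carries a priority and a real cost in $[0,W]$. Let $\Omega$ be the set of plays that satisfy the parity condition. All averages are taken per round.

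Call either one of the players Min and the other Max. Extend $P$ to a graph $H$ in which Max decides after each round whether to tick. The vertices of $H$ also record the largest priority seen since the previous tick. The *level* of a tick is this recorded value, which is then reset to 0.

**Lemma 2.** *There are positional strategies $g$ for Min and $p$ for Max in $H$, and numbers $v(y)$, such that the following hold for every vertex $y$ of $H$.*

- *(a) Every play from $y$ consistent with $p$ is outside $\Omega$ or has average costs with limit inferior at least $v(y)$.*
- *(b) Every play from $y$ consistent with $g$ whose ticks have density zero has average costs with limit superior at most $v(y)$.*
- *(c) If Min can force $\Omega$ from $y$, then every play from $y$ consistent with $g$ that has infinitely many ticks is in $\Omega$.*

*Proof.* Let $R$ be the number of vertices of $H$, and put $M=R(W+2)$. Give a tick-free round its cost as weight. Give a round ending in a tick of level $m$ the weight $(-1)^{m+1}M^{m+1}$.

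Consider a simple cycle that contains ticks, and let $m$ be their largest level. The cycle has at most $R$ rounds.

- If $m$ is even, its total weight is at most $-M^{m+1}+(R-1)\max(W,M^m)<0$. Call the cycle *even*.
- If $m$ is odd, its total weight is at least $M^{m+1}-(R-1)M^m>RW$, so its mean exceeds $W$. Call the cycle *odd*.

Suppose that a play has infinitely many ticks. Its largest recurring level equals its largest recurring priority. The edges used infinitely often form a strongly connected graph, so a tick of this level lies on a simple cycle made of such edges. This cycle is even if the play is in $\Omega$, and odd otherwise.

Take $g$, $p$ and $v$ from (F3). Max can refrain from ticking against $g$, so $v\ge0$ everywhere.

(a) No even cycle is reachable under $p$. A consistent play in $\Omega$ therefore has finitely many ticks. Each of its prefixes decomposes into tick-free cycles of mean at least $v(y)$ and a bounded number of other rounds.

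(b) Under $g$, a tick-free stretch of $k$ rounds decomposes into cycles of mean at most $v(y)$ and at most $R$ other rounds. It thus costs at most $kv(y)+RW$. If the first $t$ rounds contain $j$ ticks, they cost at most $tv(y)+(j+1)(R+1)W$. The claim follows from $j=o(t)$.

(c) Let Min force $\Omega$ against $p$. Since all costs are at most $W$, part (a) gives $v(y)\le W$. Hence no odd cycle is reachable from $y$ under $g$. ∎

**Lemma 3.** *Eve has a positional strategy $f$ in $P$ with the following property. Let $\rho\notin\Omega$ be an ultimately periodic play consistent with $f$, of average cost $c$. From every vertex on $\rho$, Adam has a finite-state strategy all of whose plays are outside $\Omega$ and have average costs with limit inferior at least $c$.*

*Proof.* Let $P'$ be obtained by deleting some of Eve's edges, leaving at least one at each of her vertices. For real $c$, let $X_c(P')$ be the set of vertices from which Adam has a strategy as described, in $P'$.

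Suppose that Eve has at least two edges at a vertex $y$ of $P'$. Split them into non-empty sets $J_1,J_2$, and let $P_j$ retain only $J_j$ at $y$. The sets $I_j=\{c:y\in X_c(P_j)\}$ are downward closed, so we may assume $I_1\subseteq I_2$. We claim that
$$X_c(P_1)=X_c(P')\quad\text{for every }c.$$

The inclusion $\supseteq$ is clear. Let $z\in X_c(P_1)$, with witness $\pi_1$. If no play from $z$ consistent with $\pi_1$ visits $y$, then $\pi_1$ also works in $P'$. Otherwise $y\in X_c(P_1)$, because the objective is prefix-independent. Hence $y\in X_c(P_2)$, with some witness $\pi_2$.

In $P'$, Adam starts with $\pi_1$. Whenever Eve chooses an edge in $J_j$ at $y$, he resumes $\pi_j$ where it was last suspended, and follows it until the next visit to $y$. This strategy is finite-state. Each of its plays interleaves a path from $z$ consistent with $\pi_1$ and a path from $y$ consistent with $\pi_2$.

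The largest recurring priority of the play is that of one of these paths which is infinite, so it is odd. Moreover, every reachable cycle in the product of $P_j$ with $\pi_j$ has mean at least $c$, since Eve could repeat it forever. The first $k$ rounds of either path therefore cost at least $ck-B$, for a constant $B$. The first $t$ rounds of the whole play then cost at least $ct-2B$. This proves the claim.

Repeating this step gives a graph $P_f$ with one edge at each vertex of Eve, such that $X_c(P_f)=X_c(P)$ for all $c$. Let $f$ choose these edges. In $P_f$, Adam can replay $\rho$ from any of its vertices using finite memory. These vertices therefore belong to $X_c(P_f)=X_c(P)$. ∎

**Proof of Proposition 2.** By Lemma 1, it suffices to construct each $\mu_i$ separately so that the relevant runs of $K_i(\mu)$ are $i$-stable under $T$.

Fix $i$. Let $P$ be the $i$-game on the product of $S$, the states of $T$, and a deterministic parity automaton for $\gamma_i$. Its costs are the total costs of agent $i$, and $\Omega$ corresponds to $\gamma_i$. Apply Lemma 2 with Eve as Min to obtain $H,g,p,v$. For an entry point $x$, let $\hat x$ be the corresponding vertex of $H$, with recorded priority 0.

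We will use the following claim in both parts.

*Claim. Let $\rho$ satisfy $\gamma_i$. Suppose that $\rho\notin\mathit{Sec}_i$, or that from its entry point $x$ it is the run of a $g$-consistent play from $\hat x$ whose ticks have density zero. Then from each point on $\rho$, Adam has a finite-state strategy with no outcome strictly preferred to $\rho$.*

In an early round, Adam forces $\neg\gamma_i$. In a late round, let $y$ be the vertex of $H$ that the given play visits at that point. Lemma 2(b) gives $\mathcal C_i^T(\rho)\le v(y)$. Adam plays $p$ from $y$, simulating its ticks in his memory. By Lemma 2(a), every outcome violates $\gamma_i$ or costs at least $v(y)$. This proves the claim.

*Part 1.* Take $f$ from Lemma 3. Mark an early round if Eve has departed from $f$ in that round or before it.

For a history extending an entry point $x$, an *explanation* is a finite $g$-consistent play from $\hat x$ with the same action profiles. It is determined by its ticks. Define the late marks inductively. A late round is unmarked exactly when the history up to and including it has an explanation with no tick in any round after the previous marked late round. If there is no previous marked late round, the explanation must have no ticks at all.

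This marking is regular. In late rounds, a machine stores the set $U$ of end vertices of explanations, and the set $O\subseteq U$ of end vertices of those with no tick since the last mark. Initially $U=O=\{\hat x\}$. On reading an action profile, it advances $U$ along all $g$-consistent continuations and $O$ along the tick-free ones. If the new $O$ is empty, it marks the round and resets $O$ to the new $U$.

Following $f$ witnesses (A1). For (A2), let Eve play $g$ in the tick game. If there are infinitely many ticks, she wins by Lemma 2(c). If there are finitely many, at most one round after the last tick is marked, because the actual play is an explanation. So she wins again.

Now let $\rho\in K_i(\mu)$ be a lasso.

- If $\rho\notin\mathit{Sec}_i$ and $\rho\in\gamma_i$, the Claim applies.
- If $\rho\notin\mathit{Sec}_i$ and $\rho\notin\gamma_i$, then $\rho\in\mathit{Fin}_i$. So $\rho$ never departs from $f$, and it is $i$-stable by Lemma 3.
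- If $\rho\in\mathit{Sec}_i$, then $\rho\in\gamma_i\cap\mathit{Fin}_i$. Every long enough prefix has an explanation with no tick after the last marked late round, or with no ticks if there is no such round. There are finitely many choices for the earlier ticks, so one choice explains infinitely many prefixes, and hence all of them. Thus $\rho$ is the run of a $g$-consistent play with finitely many ticks, and the Claim applies.

*Part 2.* Apply Lemma 2 a second time, with Adam as Min, all priorities increased by one, and each cost $w$ replaced by $W-w$. The parity objective now corresponds to $\neg\gamma_i$. Call the resulting objects $H',g',p',v'$.

We prescribe the following behaviour for Eve. In early rounds she plays $p'$, simulating its ticks. From an entry point $x$ she plays $g$ from $\hat x$, simulating ticks after the late rounds numbered $1,4,9,\dots$. Mark a round if she has departed from this prescription in that round or in a previous round of the same kind, early or late.

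This marking is persistent. The early prescription witnesses (A1). By Lemma 2(c), the late prescription forces $\gamma_i\cap\mathit{Fin}_i$ from every entry point. It therefore witnesses (A2), whatever ticks Adam announces.

Let $\rho\in K_i(\mu)$. If $\rho\in\gamma_i$, then either $\rho\notin\mathit{Sec}_i$ or $\rho$ follows the late prescription, so the Claim applies.

Otherwise $\rho\in\mathit{Fin}_i\setminus\mathit{Sec}_i$, and $\rho$ is the run of a $p'$-consistent play in $H'$. Fix a point on $\rho$, and let $y$ be its vertex on this play. Since $\rho$ violates $\gamma_i$, Lemma 2(a) gives
$$\mathcal C_i^T(\rho)\le W-v'(y).$$
The point is not secure, so Adam can force $\neg\gamma_i$ from it. Let him play $g'$ from $y$, simulating ticks after rounds $1,4,9,\dots$. By Lemma 2(b) and (c), every outcome violates $\gamma_i$ and costs at least $W-v'(y)$. Hence $\rho$ is $i$-stable. ∎

**Proof of Proposition 3.** We encode a marking as a labelling of the tree $D^*$. For each $\alpha\in D$, the label of a node $h$ describes the round in which $\alpha$ is played after $h$. It lists those propositions of the formulae that hold in the current state. For each agent $i$, it also gives:

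- the priority of the round in a deterministic parity automaton for $\gamma_i$;
- a bit $\mathit{sec}_i$ saying whether $(h,\alpha_{-i})$ is secure;
- the bit $\mathit{mark}_i=\mu_i(h\alpha)$.

The alphabet has size $2^{O(\ell|D|)}$. Everything except the marks is generated by a deterministic machine $\mathcal M$, the product of the game with the $n$ parity automata. This machine has $|S|\cdot2^{2^{O(\ell)}}$ states. Its bits $\mathit{sec}_i$ are computed by solving $n$ parity games.

We build an alternating parity automaton $\mathcal B$ that, among the trees agreeing with $\mathcal M$, accepts exactly the certificates. It reads priorities and secure points from the labels, so it does not store the states of $\mathcal M$. This avoids a third exponential. It is the conjunction of the following tests.

*The conditions on $K(\mu)$.* A branch lies in $K(\mu)$ exactly when it satisfies
$$\kappa=\bigwedge_i\Big((\gamma_i\wedge\mathbf{FG}\neg\mathit{mark}_i)\vee\big(\mathbf G\neg\mathit{sec}_i\wedge(\gamma_i\vee\mathbf{FG}\neg\mathit{mark}_i)\big)\Big).$$
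This formula has size $O(\ell)$. To test $K(\mu)\ne\emptyset$, run a Büchi automaton for $\kappa$ along an existentially chosen branch. To test $K(\mu)\subseteq\Upsilon$, run the dual of a Büchi automaton for $\kappa\wedge\neg\Upsilon$ along all branches.

*Condition (A1), for each $i$.* Choose Adam's actions universally, and accept if the resulting point is secure. Otherwise choose Eve's action existentially, and move to the corresponding child with priority $\mathit{mark}_i$.

*Condition (A2), for each $i$.* Follow all branches with priority 0 until their first secure point. From there simulate the tick game, with Eve's choices existential and Adam's choices universal. Store the largest priority $m$ read since the last tick. Give a round ending in a tick the priority $m+2$, and a tick-free round the priority $\mathit{mark}_i$. With infinitely many ticks, the resulting parity condition expresses $\gamma_i$. With finitely many, it expresses $\mathit{Fin}_i$.

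*Persistence, if required.* This is a safety condition on all branches, checked with a constant number of states per agent.

By (F1), $\mathcal B$ has $2^{O(\ell)}$ states. Make it nondeterministic using (F4), and then take the product with $\mathcal M$ to enforce the labels other than the marks. The result accepts exactly the certificates, or exactly the persistent ones. It has $|S|\cdot2^{2^{O(\ell)}}$ states and $2^{O(\ell)}$ priorities.

Its non-emptiness game has size $|S|\cdot2^{\mathrm{poly}(2^\ell,|D|)}$. By (F2), this game and the games defining $\mathcal M$ can be solved in the stated time. By (F4), a positional winning strategy gives a regular certificate of the stated size. ∎
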